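# Data assimilation that amplifies model errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging reduces the effect of an omitted force to $\mathcal O(\chi^{-1/2})$ if the observation scale $H$ shrinks as the nudging parameter $\chi$ grows. We ask what happens when $\chi\to\infty$ with $H$ fixed. We study convection between stress-free plates, depending on two space variables. The model omits the Coriolis force, and the data are exact low Fourier modes of velocity and temperature. For bounded true flows the error is $\mathcal O(\chi^{+1/2})$, and this growth occurs.

For $H\le 1/15$ and small true flows there is an explicit critical Rayleigh number $Ra_H\sim H^{-4}$. Below it the error stays bounded as $\chi\to\infty$. Above it the worst-case error from exact initial data has order $\chi^{1/2}$, Corollary 3.5. For a class of fixed steady true flows we also construct steady nudged solutions with error asymptotic to $C\chi^{1/2}$ and compute $C$, Corollary 5.2. Two further examples use velocity data alone.

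## 1 Introduction

Nudging adds to an imperfect flow model a feedback of strength $\chi$ toward observations made at a length scale $H$. Çıbık, Fang, Layton and Siddiqua [1] showed that a force $\omega R(u)$ omitted from the Navier–Stokes equations (NSE) then contributes $\mathcal O(\omega\chi^{-1/2})$ to the error. Their theorem needs $2(C_1H)^2\chi<\nu$, so the observations must be refined as $\chi$ grows.

In practice $H$ is given and only $\chi$ is free. The convection tests in [1], which omit a Coriolis force, raise $\chi$ from $1$ to $10^6$. Without a condition on $H$, one has only the stability estimate of [1, Theorem 4.1]. It contains $\chi\|I_Hu\|^2$ and so allows velocities of size $\chi^{+1/2}$.

This report asks whether that growth is real. *Can stronger nudging toward exact data turn a small model error into an arbitrarily large error in the flow?* We show that it can.

Let $\Omega=(\mathbb R/2\pi\mathbb Z)\times(0,\pi)$ be a layer heated from below. All fields depend on $(x,z,t)$. The velocity has three components, so the Coriolis force $R(u)=\hat z\times u$ is in general not a gradient. The true velocity $u$ and temperature $\pi-z+\Theta$ satisfy

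$$
\begin{aligned}
u_t+u\cdot\nabla u-Pr\,\Delta u+\nabla p+\omega R(u)&=Pr\,Ra\,\Theta\hat z+f,\qquad \nabla\cdot u=0,\\
\Theta_t+u\cdot\nabla\Theta-\Delta\Theta&=u_3+\gamma .
\end{aligned}\tag{1.1}
$$

The nudged model omits $\omega R$:

$$
\begin{aligned}
v_t+v\cdot\nabla v-Pr\,\Delta v+\nabla q-\chi I_H(u-v)&=Pr\,Ra\,\theta\hat z+f,\qquad \nabla\cdot v=0,\\
\theta_t+v\cdot\nabla\theta-\Delta\theta-\chi I_H(\Theta-\theta)&=v_3+\gamma .
\end{aligned}\tag{1.2}
$$

The plates are stress-free and isothermal: $\partial_zu_1=\partial_zu_2=u_3=\Theta=0$, and likewise for $v,\theta$. The operator $I_H$ is the $L^2$ projection onto the Fourier modes with $k^2+n^2\le H^{-2}$.

Section 3 treats exact initial data, $\omega\ne0$ and $H\le1/15$. The worst error over small smooth true flows is bounded in $\chi$ below an explicit Rayleigh number $Ra_H$, and has order $\chi^{1/2}$ above it. The flows attaining this order depend on $\chi$.

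Sections 4 and 5 give the main result, in which the true flow is fixed and the error is permanent. For a class of under-resolved steady true flows, (1.2) has steady solutions with error asymptotic to $C\chi^{1/2}$. Even the observed temperature error does not tend to zero. For the explicit rotating roll of Section 6.1, with $H=1/2$, $Pr=1$, $Ra=(125+\omega^2)/4$ and any $\omega\neq0$, their root mean square velocity error is asymptotic to

$$
|\omega|\,\chi^{1/2}/\sqrt{40}.
$$

We do not prove that these steady solutions are stable.

The mechanism is simple. An unobserved roll feeds on the mean temperature gradient, and it normally stops growing by flattening that gradient. Rotation inhibits the true convection, so the observed gradient is too steep for the model. Nudging restores that gradient and acts as a heat pump of strength $\chi$.

In these convection examples the error is bounded if the temperature data are discarded, as they are in the tests of [1]. Section 6.2 shows that velocity data alone can also produce $\chi^{1/2}$ growth. One example has a rotating model and Fourier data. The other uses the equations of [1] and a specially chosen projection.

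### 1.1 Related Work

Convergence of nudging with sufficiently fine data is due to Azouani, Olson and Titi [2] and, for convection with velocity data, to Farhat, Jolly and Titi [3]. Bounds with model error are given in [1] and by Li and Sanz-Alonso [4]. Diegel, Li and Rebholz [5] obtain bounds independent of $\chi$ when $H$ is small enough.

For arbitrary $H$, Carlson, Farhat, Martinez and Victor [6] prove that nudging for the $2d$ NSE converges to direct insertion on bounded time intervals; see also Carlson [7]. They note that without a resolution condition the a priori bounds depend linearly on the nudging parameter. We know of no earlier example showing that such dependence is attained in a fluid model. Different failures are known for non-dissipative systems (Titi and Victor [8]) and for ensemble Kalman filters (Kelly, Majda and Tong [9]).

The three modes behind our examples are those of Lorenz [10]. Pecora and Carroll [11] observed that driving the Lorenz system by its $Z$ variable does not synchronize it.

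The closest fluid result is by Miquel, Lepot, Bouillaut and Gallet [12]. By formal asymptotics and computation, they found large rolls driven by a prescribed sinusoidal heat source. Our steady solutions have the same leading term. We prove that such rolls exist and find the next term in the temperature, which determines the source that nudging supplies. The proof uses the classical idea of averaging over closed streamlines (Batchelor [13]) and a new inequality, Lemma 4.2.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and $\langle\cdot\rangle$ for the mean over $\Omega$. Constants $c,C>0$ never depend on $\chi$.

Horizontal components are expanded in $e^{ikx}\cos nz$, and vertical components and temperatures in $e^{ikx}\sin nz$. A field is *smooth* if the corresponding even or odd extension to the torus is smooth. With smooth data, (1.2) has a unique global smooth solution by the usual $2d$ theory. The component $v_2$ does not act on $v_1,v_3,\theta$. Also $\|\phi-I_H\phi\|\le H\|\nabla\phi\|$.

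Let $\nabla^\perp\Psi=(-\Psi_z,0,\Psi_x)$ and $\{\Psi,g\}=\Psi_xg_z-\Psi_zg_x$. Suppose $f=f_2\hat y$ and $u=\nabla^\perp\Psi+u_2\hat y$, with $\Psi,u_2$ odd and $\Theta$ even in $x$. Then (1.1) is equivalent to

$$
\begin{aligned}
\Delta\Psi_t+\{\Psi,\Delta\Psi\}&=Pr\,\Delta^2\Psi+Pr\,Ra\,\Theta_x-\omega\,\partial_zu_2,\\
\partial_tu_2+\{\Psi,u_2\}&=Pr\,\Delta u_2+\omega\Psi_z+f_2,\\
\Theta_t+\{\Psi,\Theta\}&=\Delta\Theta+\Psi_x+\gamma .
\end{aligned}\tag{2.1}
$$

For integers $k,n\ge1$ put $\lambda=k^2+n^2$, $Ra_{k,n}=\lambda^3/k^2$ and

$$
\psi_0=\sin kx\sin nz,\qquad \theta_0=\cos kx\sin nz,\qquad w_0=\sin kx\cos nz .
$$

Then

$$
\{\psi_0,\Delta\psi_0\}=0,\qquad \{\psi_0,\theta_0\}=\tfrac{kn}{2}\sin 2nz,\qquad \{\psi_0,w_0\}=-\tfrac{kn}{2}\sin 2kx. \tag{2.2}
$$

Without rotation, the linear terms act on the amplitudes of $(A\psi_0,B\theta_0)$ through

$$
M=\begin{pmatrix}-Pr\,\lambda& Pr\,Ra\,k/\lambda\\ k&-\lambda\end{pmatrix}.
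$$

If $Ra>Ra_{k,n}$, then $\det M<0$. So $M$ has one negative eigenvalue and one eigenvalue $\sigma>0$. The off-diagonal entries are positive, so $\sigma$ has positive left and right eigenvectors.

**Lemma 2.1** (Leray–Schauder; see [14]). *Let $\mathcal F$ be a continuous compact map from the closed unit ball of a Banach space into that space. If $w\ne t\mathcal F(w)$ for all $\|w\|=1$ and $t\in[0,1]$, then $\mathcal F$ has a fixed point.*

## 3 Amplification of model error

The least Rayleigh number at which an unobserved mode can grow is

$$
Ra_H=\min\{Ra_{k,n}:\ k,n\ge1,\ k^2+n^2>H^{-2}\}.
$$

We use two assumptions on a pair $(k,n)$. The second is not needed until Section 4.

**B1** The roll is unobserved, but the mean mode it generates is observed: $4n^2\le H^{-2}<k^2+n^2$.

**B2** The next mean mode is unobserved: $H^{-2}<16n^2$.

**Remark 3.1.** Let $N=1/H$. The bound $Ra_{k,n}>\lambda^2$ and the pair $(\lfloor N\rfloor+1,1)$ give

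$$
N^4<Ra_H\le\frac{((N+1)^2+1)^3}{(N+1)^2}.
$$

Thus $Ra_H\sim H^{-4}$, and $Ra_H<\frac43N^4$ for $N\ge15$. An unobserved mode with $2n>N$ has $Ra_{k,n}>\lambda^3/(\lambda-N^2/4)\ge\frac43N^4$. Hence for $H\le1/15$ the minimizing pair satisfies B1.

For $H\le1/2$, both B1 and B2 hold with $n=\lfloor N/4\rfloor+1$ and the least $k$ such that $k^2+n^2>N^2$. For this pair $Ra_{k,n}/Ra_H\to16/15$ as $H\to0$.

We begin with two upper bounds.

**Theorem 3.2** (Stability). *Let $u,\Theta,f,\gamma$ be bounded in $L^2$ for $t\ge0$, and let $\chi\ge1$. Then*

$$
\|v(t)\|^2+\|\theta(t)\|^2\le Ce^{-ct}\left(\|v(0)\|^2+\|\theta(0)\|^2\right)+C(1+\chi).
$$

*If the temperature is not nudged and $I_Hu=0$, then $1+\chi$ can be replaced by $1$.*

*Proof.* We use the background method [15]. Let $\bar\theta(z)$ equal $z-\pi/2$ on $[\epsilon,\pi-\epsilon]$, vanish at the plates, and be linear in the two remaining layers. Put $\rho=\theta-\bar\theta$. Poincaré's inequality in the layers gives

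$$
|((1-\bar\theta')v_3,\rho)|\le C\epsilon\|\nabla v\|\|\nabla\rho\|.
$$

Test (1.2) with $\rho$ and $v$, and use $\|v\|^2\le\|I_Hv\|^2+H^2\|\nabla v\|^2$. This gives

$$
\begin{aligned}
\tfrac{d}{dt}\|\rho\|^2+\|\nabla\rho\|^2&\le C\epsilon^2\|\nabla v\|^2+C_\epsilon+\chi\|\Theta-\bar\theta\|^2,\\
\tfrac{d}{dt}\|v\|^2+c\|v\|_{H^1}^2&\le C\|\rho\|^2+C+\chi\|I_Hu\|^2 .
\end{aligned}
$$

Add a small multiple of the second inequality to the first and use $\|\rho\|\le\|\nabla\rho\|$. Then fix $\epsilon$ small and apply Gronwall's lemma. Without temperature nudging, the term $\chi\|\Theta-\bar\theta\|^2$ is absent. ∎

**Theorem 3.3** (Resolved data). *Let $Ra<Ra_H$. There are $\epsilon,\chi_0>0$ with the following property. If $\chi\ge\chi_0$ and $\|\nabla u\|_{L^\infty}+\|\nabla\Theta\|_{L^\infty}\le\epsilon$ for all $t$, then $e=u-v$ and $\eta=\Theta-\theta$ satisfy*

$$
\|e(t)\|+\|\eta(t)\|\le C\exp(-ct)\left(\|e(0)\|+\|\eta(0)\|\right)+C|\omega|\sup_t\|u\|.
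$$

*Proof.* Let $E=\|e\|^2/(Pr\,Ra)+\|\eta\|^2$. Subtracting the equations gives

$$
\tfrac12E'+\mathcal Q\le C\epsilon E+C|\omega|\|u\|E^{1/2},
$$

where

$$
\mathcal Q=Ra^{-1}\|\nabla e\|^2+\|\nabla\eta\|^2-2(e_3,\eta)+\chi\left(\frac{\|I_He\|^2}{Pr\,Ra}+\|I_H\eta\|^2\right).
$$

This form is a sum over Fourier modes. If $kn=0$, then $\hat e_3=0$. Otherwise incompressibility gives $|\hat e_3|\le|k|\lambda^{-1/2}|\hat e|$, so

$$
2|\hat e_3||\hat\eta|\le(Ra/Ra_{|k|,n})^{1/2}\,\lambda\left(Ra^{-1}|\hat e|^2+|\hat\eta|^2\right).
$$

Diffusion therefore controls the unobserved modes, and large $\chi$ controls the observed ones. Thus $\mathcal Q\ge cE$, and the result follows for small $\epsilon$. ∎

**Theorem 3.4** (Amplification). *Assume B1, $Ra>Ra_{k,n}$ and $\omega\neq0$. Fix $m\ge1$ and $\epsilon>0$. For every large $\chi$ there is a smooth solution of (1.1) with the following properties. The fields $u,\Theta,f,\gamma$ vanish near $t=0$ and have norm at most $\epsilon$ in $C^m(\overline\Omega\times[0,\infty))$. Also $I_Hu=0$. The solution of (1.2) with exact initial data satisfies*

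$$
\|u(t_*)-v(t_*)\|\ge c\,\chi^{1/2}\qquad\text{at a time } t_*=\tfrac1{2\sigma}\log\chi+\mathcal O(1).
$$

*Proof.* Fix a small nonzero $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$. For a smooth function $h(t)$ to be chosen, set

$$
\Psi=0,\qquad u_2=Vw_0,\qquad V=\frac{Pr\,Ra\,k}{\omega n}\beta,\qquad \Theta=\beta\theta_0+h\sin2nz .
$$

The Coriolis force balances the buoyancy torque. So (2.1) holds with

$$
f_2=(V'+Pr\,\lambda V)w_0,\qquad \gamma=(\beta'+\lambda\beta)\theta_0+(h'+4n^2h)\sin2nz .
$$

By (2.2) and B1, $(v_1,0,v_3)=A\nabla^\perp\psi_0$ and $\theta=B\theta_0$ solve their equations in (1.2) exactly if

$$
\frac{d}{dt}\binom{A}{B-\beta}=M\binom{A}{B-\beta}+\binom{Pr\,Ra\,k\beta/\lambda}{0},\qquad h'+(4n^2+\chi)h=\tfrac{kn}{2}AB .
$$

Solve the first system with zero data. It does not involve $\chi$. Its forcing has a positive component along the unstable eigenvector, so $A\sim Ce^{\sigma t}$ with $C>0$.

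Now *define* $h$ by the second equation and $h(0)=0$. Since $AB$ vanishes near $t=0$, Duhamel's formula gives $|h^{(j)}(t)|\le C_je^{2\sigma t}/\chi$ for every $j$.

Choose $t_*$ by $e^{2\sigma t_*}=\mu\chi$, with $\mu$ small and fixed. Cut off $h$ smoothly on $[t_*,t_*+1]$. The $C^m$ bounds then hold. By uniqueness, the nudged solution is the one above on $[0,t_*]$. Hence $\|u(t_*)-v(t_*)\|\ge A(t_*)\|\nabla\psi_0\|\ge c\chi^{1/2}$. ∎

**Corollary 3.5.** *Let $H\le1/15$, $\omega\ne0$ and $m\ge1$. Consider all smooth true flows with $u,\Theta,f,\gamma$ bounded by $\epsilon$ in $C^m$, and start (1.2) from exact data. Let $\mathcal E(\chi)$ be the supremum of $\|u(t)-v(t)\|$ over these flows and $t\ge0$. For fixed small $\epsilon$ and all large $\chi$,*

$$
\mathcal E(\chi)\le C\ \text{ if }Ra<Ra_H,\qquad\qquad c\chi^{1/2}\le\mathcal E(\chi)\le C\chi^{1/2}\ \text{ if }Ra>Ra_H .
$$

*Proof.* Combine Remark 3.1 with Theorems 3.2–3.4. ∎

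## 4 The steady problem

We now fix the true flow. Assume B1 and B2. Suppose the data are $I_Hu=0$ and $I_H\Theta=c_0\sin2nz$, with $f=f_2\hat y$ and $\gamma=\gamma_0\sin2nz$. The steady equations for the stream function and temperature of (1.2) are

$$
\begin{aligned}
\{\psi,\Delta\psi\}&=Pr\,\Delta^2\psi+Pr\,Ra\,\theta_x-\chi I_H\Delta\psi,\\
\{\psi,\theta\}&=\Delta\theta+\tau\psi_x+\gamma_0\sin2nz+\chi(c_0\sin2nz-I_H\theta),
\end{aligned}\tag{4.1}
$$

with $\tau=1$. We allow any real $\tau$ for use in Section 6.2, and put

$$
\delta=\tau+nc_0-Ra_{k,n}/Ra .
$$

Take $(kx,nz)$ as new coordinates. Divide $\psi$ by $n/k$ and $\theta$ by $\kappa_0=\lambda^2n/(k^2Ra)$. In the rest of this section and in the proof of Theorem 5.1 we work in these variables, on the cell $Q=(0,\pi)^2$. There

$$
\ell=k/n>\sqrt3,\qquad \Delta=\ell^2\partial_x^2+\partial_z^2,\qquad \Lambda=\ell^2+1,
$$

$$
\psi_0=\sin x\sin z,\qquad\theta_0=\cos x\sin z,\qquad S=\{\psi_0,\theta_0\}=\tfrac12\sin2z,\qquad \xi=z-\tfrac\pi2 .
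$$

Let $Y^r$ and $Z^r$ be the closed spans, in the periodic $H^r$ norm $\|\cdot\|_r$, of

$$
\sin jx\sin mz\quad\text{and}\quad\cos jx\sin mz,\qquad j+m\text{ even},
$$

respectively. For smooth functions $\{Y,Y\}\subset Y$ and $\{Y,Z\}\subset Z$, and $\partial_x$ maps each class into the other. Functions in $Z^0$ are exactly the $L^2(Q)$ functions that are odd under $(x,z)\mapsto(\pi-x,\pi-z)$.

By B1 and B2, $I_H$ vanishes on $Y^0$, and on $Z^0$ it is the projection onto $S$. Put $\mathsf m(\theta)=(\theta,S)/\|S\|^2$. For $\psi\in Y$ and $\theta\in Z$, (4.1) becomes

$$
Pr^{-1}\{\psi,\Delta\psi\}=\Delta^2\psi+\Lambda^2\theta_x, \tag{4.2}
$$

$$
\{\psi,\theta\}=\Delta\theta+(\Lambda+d)\psi_x+sS, \tag{4.3}
$$

$$
s=s_0+\chi_1\left(c_1-\mathsf m(\theta)\right). \tag{4.4}
$$

The constants are

$$
\chi_1=\frac{\chi}{n^2},\qquad c_1=\frac{2c_0}{\kappa_0},\qquad s_0=\frac{2\gamma_0}{n^2\kappa_0},\qquad d=\frac{\tau-Ra_{k,n}/Ra}{n\kappa_0}.
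$$

We also set $D=c_1+2d=2\delta/(n\kappa_0)$, and note that $\mathsf m(\xi)=-2$ and $\mathsf m(\theta_0)=0$.

We look for $\psi=a\psi_0+\varphi$ with $a$ large. A change $\varphi$ in the shape of the roll changes the temperature, and buoyancy feeds this back into $\varphi$. This loop does not become weak as $a\to\infty$. The next two lemmas identify its limit and control it.

### 4.1 Transport by a strong roll

Let $\mathcal D=\{\psi_0,\cdot\}$ and let $\Phi_t$ be its flow. The map $(x,z)\mapsto(\cos z,\theta_0)$ is a diffeomorphism of $Q$ onto the unit disc. We have

$$
\cos^2z+\theta_0^2=1-\psi_0^2,\qquad \mathcal D\cos z=-\theta_0\sin z,\qquad\mathcal D\theta_0=\cos z\sin z .
$$

So the streamline $\psi_0=h$ becomes a circle, traversed with angular speed $\sin z$. It carries $(x,z)$ to $(\pi-x,\pi-z)$ in the time

$$
T(h)=\int_0^\pi\frac{d\beta}{(\sin^2\beta+h^2\cos^2\beta)^{1/2}}\le C\log\frac2h,\qquad 0\le -T'(h)\le\frac{T(h)}{h}.
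$$

The area element in the coordinates $(h,t)$ is $dh\,dt$. For $g\in Z^0$ define

$$
Kg=-\frac12\int_0^{T(\psi_0)}g\circ\Phi_t\,dt .
$$

Oddness gives $\mathcal DKg=g$, and $K\mathcal Dg=g$ for odd $g\in H^1(Q)$. In particular,

$$
KS=\theta_0,\qquad K\theta_0=\xi. \tag{4.5}
$$

On each streamline, $\oint|Kg|^2dt\le\frac14T^2\oint g^2dt$. Also $|Kg|\le\frac12T(\psi_0)\|g\|_{L^\infty}$, so $K:Z^{3/2}\to Z^0$ is bounded.

**Lemma 4.1.** *Let $\varphi\in Y^{5/2}$ and $g\in Z^{3/2}$. The equation*

$$
\{a\psi_0+\varphi,\vartheta\}-\Delta\vartheta=ag
$$

*has a unique solution $\vartheta=:K_{a,\varphi}\,g\in Z^1$. As $a\to\infty$, $\|K_{a,\varphi}\,g-Kg\|\to0$ uniformly for $\|\varphi\|_{5/2}\le1$ and $\|g\|_{3/2}\le1$.*

*Proof.* The transport term is skew, so existence and uniqueness follow from the Lax–Milgram theorem.

Let $L_a=a\mathcal D-\Delta$, and suppose $L_aw=F\in Z^0$. Testing with $w$ gives $\|w\|_1^2\le C\|F\|\|w\|$. Integration by parts gives $|(\Delta w,\mathcal Dw)|\le C\|w\|_1^2$. Testing with $\mathcal Dw$ therefore yields

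$$
\|\mathcal Dw\|^2\le a^{-2}\|F\|^2+Ca^{-1}\|F\|\|w\| .
$$

On $\{\psi_0>a^{-3}\}$ use $w=K\mathcal Dw$. The complement has area at most $Ca^{-3}\log a$, and there we use $H^1\subset L^4$. Thus

$$
\|w\|^2\le C(\log a)^2\|\mathcal Dw\|^2+Ca^{-1}\|w\|_1^2 .
$$

Combining these inequalities gives

$$
\|L_a^{-1}F\|\le Ca^{-1}(\log a)^2\|F\|,\qquad \|L_a^{-1}F\|_1\le Ca^{-1/2}\log a\,\|F\| .
$$

The same bounds hold for the adjoint $L_{-a}$. By duality, $\|L_a^{-1}F\|\le Ca^{-1/2}\log a\,\|F\|_{-1}$.

Let $0\le\rho\le1$ be a smooth function of $\psi_0/h$, equal to $0$ for $\psi_0\le h$ and to $1$ for $\psi_0\ge2h$. Put $\eta=\rho Kg$, so that $\mathcal D\eta=\rho g$. The flow preserves area, and $|\nabla\Phi_t|\le e^{Ct}$. With the bounds on $T$ and $T'$, this gives $\eta\in Z^1$ and $\|\eta\|_1\le Ch^{-J}$ for some fixed $J$. Now

$$
L_a(\vartheta-\eta)=a(1-\rho)g+\Delta\eta-\{\varphi,\vartheta\},\qquad \|\{\varphi,\vartheta\}\|_{-1}\le C\|\vartheta\| .
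$$

Hence

$$
\|\vartheta-\eta\|\le C(\log a)^2\left(h\log\tfrac2h\right)^{1/2}+Ca^{-1/2}\log a\,\left(h^{-J}+\|\vartheta\|\right).
$$

Take $h=a^{-1/(4J)}$. Since $\|\eta\|\le C$, we obtain $\|\vartheta-\eta\|\to0$. Finally, $\|\eta-Kg\|^2\le C\int_0^{2h}T^3\to0$. ∎

### 4.2 Buoyancy feedback on the shape of the roll

Let $\Lambda_{jm}=\ell^2j^2+m^2$. For $\varphi\in Y^3$ orthogonal to $\psi_0$, with orthonormal Fourier coefficients $\varphi_{jm}$, define

$$
\|\varphi\|_*^2=-(\Delta^2\varphi,(\Delta+\Lambda)\varphi)=\sum\Lambda_{jm}^2(\Lambda_{jm}-\Lambda)\varphi_{jm}^2 .
$$

This norm is equivalent to $\|\varphi\|_3$, because $\Lambda_{jm}>\Lambda$ for all the modes that occur.

**Lemma 4.2.** *Let $\varphi\in Y^3$, $\varphi\perp\psi_0$ and $G=(\Delta+\Lambda)\varphi$. If $\mathcal DG=0$, then*

$$
\Lambda^2\,(K\{\varphi,\theta_0\},G_x)\le\ell^{-2}\|\varphi\|_*^2 .
$$

*Proof.* Since $G$ is constant on streamlines, $G=\Gamma(\psi_0)$ with $\Gamma\in H^1_{loc}(0,1)$. Thus

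$$
G_x=\Gamma'\cos x\sin z=\Gamma'\,\mathcal D\xi,\qquad G_z=\Gamma'\sin x\cos z .
$$

Integration by parts on a streamline gives $\oint Kg\,\mathcal D\xi\,dt=-\oint\xi g\,dt$. Apply this to

$$
g=\{\varphi,\theta_0\}=\varphi_x\cos x\cos z+\varphi_z\sin x\sin z,
$$

multiply by $\Gamma'(h)$, and integrate in $h$. The result is

$$
(K\{\varphi,\theta_0\},G_x)=\int_Q\left(\xi\tan\xi\;\varphi_xG_x+\xi\cot\xi\;\varphi_zG_z\right)=:I(\varphi).
$$

Since $\varphi_x=0$ at $z=0,\pi$, Hardy's inequality shows that this integral converges absolutely and that $I$ is continuous on $Y^3$.

The function $\Gamma(\psi_0)$ is even about $x=\pi/2$ and about $z=\pi/2$. So $\varphi$ contains only modes with $j$ and $m$ odd. We bound $I$ for all such $\varphi$, with no further use of $\mathcal DG=0$. By continuity, finite sums suffice.

Write $\varphi=\sum_jF_j(\xi)\sin jx$. Each $F=F_j$ is a combination of the functions $\cos m\xi$ with $m$ odd. Hence $U=F/\cos\xi$ and $W=F'/\sin\xi$ are smooth and even, and

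$$
F''+F=\frac{(\cos^2\xi\;U')'}{\cos\xi},\qquad F'''+F'=\frac{(\sin^2\xi\;W')'}{\sin\xi}.
$$

Integrate by parts twice over $(-\pi/2,\pi/2)$, using

$$
(\xi\tan\xi)'\cos^2\xi=\sin\xi\cos\xi+\xi,\qquad(\xi\cot\xi)'\sin^2\xi=\sin\xi\cos\xi-\xi .
$$

This gives

$$
\begin{aligned}
\int\xi\tan\xi\;F(F''+F)&=\int F^2-\frac\pi2F'(\tfrac\pi2)^2-\int\xi\sin\xi\cos\xi\;(U')^2,\\
\int\xi\cot\xi\;F'(F'''+F')&=-\int (F')^2+\frac\pi2F'(\tfrac\pi2)^2-\int\xi\sin\xi\cos\xi\;(W')^2 .
\end{aligned}
$$

The coefficient of $\sin jx$ in $G$ is $F''+F-\ell^2(j^2-1)F$. The weights $\xi\tan\xi$, $\xi\cot\xi$ and $\xi\sin\xi\cos\xi$ are nonnegative. So mode $j$ contributes to $I$ at most $\pi/2$ times

$$
j^2\int F^2-\int(F')^2-(j^2-1)\frac\pi2F'(\tfrac\pi2)^2\le(j^2-1)\int F^2 .
$$

Here we used $\int(F')^2\ge\int F^2$. Therefore $I(\varphi)\le\sum(j^2-1)\varphi_{jm}^2$. The lemma follows from $\ell^2(j^2-1)\le\Lambda_{jm}-\Lambda$ and $\Lambda\le\Lambda_{jm}$. ∎

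## 5 Error estimates for steady solutions

The results of this section are stated in the original variables. Let $\zeta(z)$ be the $\pi/n$-periodic sawtooth equal to $z-\pi/(2n)$ on $(0,\pi/n)$.

**Theorem 5.1.** *Assume B1, B2 and $\delta>0$. For every large $\chi$, (4.1) has a smooth solution, with $\psi$ odd and $\theta$ even in $x$, such that as $\chi\to\infty$*

$$
\|\psi-A\psi_0\|_{H^3}\to0,\qquad \Big\|\theta-\frac{\lambda^2A}{k\,Ra}\theta_0-\Big(\tau-\frac{Ra_{k,n}}{Ra}\Big)\zeta\Big\|\to0,\qquad A^2\sim\frac{2\,Ra\,\delta}{\lambda^2n^2}\,\chi .
$$

*Proof.* We solve (4.2)–(4.4) in the form

$$
\psi=a\psi_0+\varphi,\qquad \theta=b\theta_0+\vartheta,\qquad\varphi\perp\psi_0,\quad\vartheta\perp\theta_0 .
$$

Let $\mathcal B$ be the set of $(\varphi,\alpha)\in Y^{5/2}\times\mathbb R$ with $\varphi\perp\psi_0$, $\|\varphi\|_{5/2}\le1$ and $|\alpha|\le1$. We define a map $\mathcal F(\varphi,\alpha)=(\tilde\varphi,\tilde\alpha)$ on $\mathcal B$. All bounds and $o(1)$ terms below are uniform on $\mathcal B$ as $\chi\to\infty$.

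*Step 1: the amplitudes.* Put $G=(\Delta+\Lambda)\varphi$ and

$$
a=\left(\chi_1D(1+\alpha/2)\right)^{1/2},\qquad b=a-\frac{(G,\mathcal D\varphi)}{Pr\,\Lambda^2\|\psi_0\|^2}.
$$

Then $|a-b|\le C$. Since $\Delta\psi=G-\Lambda\psi$, equation (4.2) reads

$$
Pr^{-1}\{\psi,G\}-\Delta^2\varphi=\Lambda^2\vartheta_x+\Lambda^2(a-b)\psi_0 . \tag{5.1}
$$

We have $(\{\psi,G\},\psi_0)=(G,\mathcal D\varphi)$. So the $\psi_0$ component of (5.1) holds whenever $\vartheta\perp\theta_0$.

*Step 2: the temperature.* Write $s=a(b+\kappa)$. Then (4.3) is equivalent to $\vartheta=K_{a,\varphi}(g+\kappa S)$, where

$$
g=-\frac ba\{\varphi,\theta_0\}+\Big(d+\Lambda\frac{a-b}{a}\Big)\theta_0+\frac{\Lambda+d}{a}\varphi_x .
$$

In $Z^{3/2}$ we have $g=d\theta_0-\{\varphi,\theta_0\}+\mathcal O(1/a)$.

By Lemma 4.1 and (4.5), $(K_{a,\varphi}S,\theta_0)\to\|\theta_0\|^2$. So exactly one $\kappa$ makes $\vartheta\perp\theta_0$, and $|\kappa|\le C$. With this choice,

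$$
\vartheta=d\,\xi-K\{\varphi,\theta_0\}+\kappa\theta_0+o(1)\quad\text{in }L^2. \tag{5.2}
$$

*Step 3: the new shape.* Find $\tilde\varphi\in Y^3$, $\tilde\varphi\perp\psi_0$, such that $\tilde G=(\Delta+\Lambda)\tilde\varphi$ satisfies

$$
Pr^{-1}(\{\psi,\tilde G\},W)-(\Delta^2\tilde\varphi,W)=-\Lambda^2(\vartheta,W_x)\qquad\text{for all }W\in Y^1,\ W\perp\psi_0 . \tag{5.3}
$$

For $W=\tilde G$ the left side equals $\|\tilde\varphi\|_*^2$. The Lax–Milgram theorem, with $\tilde G$ as the unknown, gives a unique solution. It satisfies $\|\tilde\varphi\|_3\le C\|\vartheta\|\le C$.

*Step 4: the new amplitude.* Define $\tilde\alpha$ by

$$
\chi_1D(1+\tilde\alpha/2)=a^2-s+s_0+\chi_1\left(c_1-\mathsf m(\vartheta)\right).
$$

Then $\tilde\alpha=\alpha$ is equivalent to (4.4). Since $|a^2-s|\le Ca=o(\chi_1)$, equation (5.2) gives

$$
\tfrac12D\tilde\alpha=\mathsf m(K\{\varphi,\theta_0\})+o(1). \tag{5.4}
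$$

The coercive linear problems above depend continuously on $(\varphi,\alpha)$, and $Y^3\subset Y^{5/2}$ is compact. Thus $\mathcal F$ is continuous and compact. Its fixed points solve (4.2)–(4.4).

*Step 5: the a priori estimate.* Take a sequence $\chi\to\infty$ and points $(\varphi_i,\alpha_i)\in\mathcal B$ with

$$
(\varphi_i,\alpha_i)=t_i\mathcal F(\varphi_i,\alpha_i),\qquad t_i\in[0,1].
$$

We claim that $\|\varphi_i\|_3+|\alpha_i|\to0$.

By Step 3, any subsequence has a further subsequence along which $t_i\to t$ and $\varphi_i\to\varphi$, weakly in $Y^3$ and strongly in $Y^{5/2}$. The pair $\varphi_i,G_i$ satisfies (5.3) with the right side multiplied by $t_i$. Divide that equation by $a_i$ and pass to the limit. This gives $(\mathcal DG,W)=0$ for $W\perp\psi_0$. The same is automatic for $W=\psi_0$. Hence $\mathcal DG=0$.

Next take $W=G_i$. The function $\partial_xG_i$ is orthogonal to $\xi$ and to $\theta_0$. So (5.2) and Lemma 4.2 give

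$$
\|\varphi\|_*^2\le\lim\|\varphi_i\|_*^2=-\lim t_i\Lambda^2(\vartheta_i,\partial_xG_i)=t\Lambda^2(K\{\varphi,\theta_0\},G_x)\le\tfrac13\|\varphi\|_*^2 .
$$

Thus $\varphi=0$ and $\|\varphi_i\|_*\to0$. By (5.4), $\alpha_i\to0$. This proves the claim.

*Step 6: conclusion.* By the claim, for large $\chi$ no boundary point of $\mathcal B$ satisfies $w=t\mathcal F(w)$. Lemma 2.1 gives a fixed point, which is smooth by elliptic regularity on the torus.

The claim also shows that these fixed points have $\|\varphi\|_3\to0$ and $\alpha\to0$. Hence $b-a\to0$ and $a^2\sim\chi_1D$. Pairing (5.2) with $\theta_0$ gives $\kappa\to0$, so $\vartheta\to d\,\xi$. Undoing the scaling, with $A=na/k$, completes the proof. ∎

**Corollary 5.2.** *Assume B1 and B2. Let $(u,\Theta)$ be a smooth steady solution of (1.1) with*

$$
f=f_2\hat y,\qquad\gamma=\gamma_0\sin2nz,\qquad I_Hu=0,\qquad I_H\Theta=c_0\sin2nz .
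$$

*Suppose $\delta=1+nc_0-Ra_{k,n}/Ra>0$. Then for every large $\chi$, (1.2) has a smooth steady solution with*

$$
\langle|u-v|^2\rangle\sim\frac{Ra\,\delta}{2\lambda n^2}\,\chi,\qquad \langle v_3\theta\rangle\sim\frac{\delta}{2n^2}\,\chi,\qquad I_H(\Theta-\theta)\to\frac\delta n\sin2nz .
$$

*Proof.* Take $\psi,\theta$ from Theorem 5.1 with $\tau=1$, and set $v=\nabla^\perp\psi+v_2\hat y$. The remaining equation is

$$
\{\psi,v_2\}-Pr\,\Delta v_2+\chi I_Hv_2=f_2 .
$$

It is coercive uniformly for $\chi\ge1$, so it has a solution with $\|v_2\|\le C$. The three limits follow from $\langle|\nabla\psi_0|^2\rangle=\lambda/4$, $\langle\theta_0\,\partial_x\psi_0\rangle=k/4$ and $I_H\zeta=-n^{-1}\sin2nz$. ∎

So Theorem 3.2 is sharp as $t\to\infty$. Along these solutions the convective heat flux grows linearly in $\chi$, and the temperature data are not matched even in the limit.

## 6 Examples

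### 6.1 Convection with an omitted Coriolis force

Corollary 5.2 applies to the conduction state $u=0$, $\Theta=0$ for every $Ra>Ra_{k,n}$. Fast rotation suppresses the convective instability of this state [16], but the model lacks that effect.

In the next example the omitted force is nonzero along the true flow and can be arbitrarily small. Let $\epsilon>0$ and

$$
Ra=Ra_{k,n}+\frac{\omega^2n^2}{Pr^2k^2}.
$$

By (2.1) and (2.2), a steady true flow is given by

$$
\begin{gathered}
\Psi=\epsilon\psi_0,\qquad u_2=\frac{\epsilon\omega n}{Pr\,\lambda}w_0,\qquad\Theta=\frac{\epsilon k}{\lambda}\theta_0,\\
f_2=-\frac{\epsilon^2\omega kn^2}{2Pr\,\lambda}\sin2kx,\qquad\gamma=\frac{\epsilon^2k^2n}{2\lambda}\sin2nz .
\end{gathered}\tag{6.1}
$$

**Theorem 6.1.** *Assume B1, B2 and $\omega\ne0$, and let the true flow be (6.1). For large $\chi$, (1.2) has steady solutions with*

$$
\langle|u-v|^2\rangle^{1/2}\sim\frac{|\omega|}{Pr\,k\sqrt{2\lambda}}\;\chi^{1/2}.
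$$

*Moreover, the solution of (1.2) with exact initial data satisfies $\sup_{t\ge0}\|u-v(t)\|\to\infty$ as $\chi\to\infty$.*

*Proof.* The first statement is Corollary 5.2 with $c_0=0$.

For the second, let $(A,B)^{\mathsf T}=e^{tM}(\epsilon,\epsilon k/\lambda)^{\mathsf T}$. The initial vector is positive, so $A\sim Ce^{\sigma t}$. The pair $(A\nabla^\perp\psi_0,B\theta_0)$ solves the equations for $(v_1,0,v_3)$ and $\theta$, up to a residual $r(t)\sin2nz$ in the temperature equation. Here $r$ is independent of $\chi$.

This residual lies in the range of $I_H$, so the nudging term absorbs it in the energy estimate. The squared $L^2$ distance $E$ between the two pairs therefore satisfies

$$
E'\le C(1+|A|+|B|)E+Cr^2/\chi,\qquad E(0)=0 .
$$

Hence $\liminf_{\chi\to\infty}\|u-v(t)\|\ge|A(t)-\epsilon|\,\|\nabla\psi_0\|$ for each $t$. Let $t\to\infty$. ∎

If $\omega=0$, exact initial data give zero error for every $\chi$. If only the velocity is nudged, Theorem 3.2 bounds the error uniformly in $\chi$. So the divergence from exact initial data requires both the model error and the temperature data.

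### 6.2 Velocity data alone

First let the model contain rotation, possibly at the wrong rate. On $(\mathbb R/2\pi\mathbb Z)^3$, with the Fourier projection $I_H$ and $\omega_0>0$, consider

$$
v_t+v\cdot\nabla v-\Delta v+\nabla q+\omega_0\,\hat x\times v-\chi I_H(u-v)=f,\qquad\nabla\cdot v=0. \tag{6.2}
$$

The shear $u=-U\sin(2nz)\,\hat y$, with $f=4n^2u$, is a steady true flow for every true rotation rate about $\hat x$.

**Corollary 6.2.** *Assume B1, B2 and $nU>\omega_0+Ra_{k,n}/\omega_0$. For every large $\chi$, (6.2) has a smooth steady solution with $c\chi^{1/2}\le\|u-v\|\le C\chi^{1/2}$.*

*Proof.* Put $v=\nabla^\perp\psi-\theta\hat y$. The steady form of (6.2) is then (4.1) with $Pr=1$, $Ra=\omega_0$, $\tau=-\omega_0$, $c_0=U$ and $\gamma_0=4n^2U$. Apply Theorem 5.1. ∎

Finally take the equations of [1] themselves, in a bounded convex polyhedron in $\mathbb R^3$ with no-slip walls. The true flow solves the NSE with viscosity $\nu$ and the added term $\omega R(u)$. The model is

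$$
v_t+v\cdot\nabla v-\nu\Delta v+\nabla q-\chi I_H(u-v)=f,\qquad \nabla\cdot v=0. \tag{6.3}
$$

A Leray–Hopf solution is understood to satisfy the energy inequality from time $0$ and from almost every later time.

**Theorem 6.3.** *Let $\omega\neq0$ and $H>0$. There are a smooth steady true flow $u$ and an $L^2$ projection $I_H$ with one-dimensional kernel, satisfying $\|w-I_Hw\|\le H\|\nabla w\|$ on $H_0^1$, with the following property. For all large $\chi$, every Leray–Hopf solution of (6.3) with $v(0)=u$ has $\sup_t\|u-v(t)\|\ge c\chi^{1/2}$.*

*Proof.* Take a divergence-free $\phi\in C_c^\infty$ with $\|\phi\|=1$ such that $\phi\cdot\nabla\phi$ is not a gradient. Rescale it to a small ball so that $\|\phi\|_{H^{-1}}\le H$. Set $I_H=I-(\cdot,\phi)\phi$.

The field $R(\phi)$ is not a gradient either, since its curl is $-\partial_z\phi\ne0$. After replacing $\phi$ by $-\phi$ if needed, we can therefore choose a divergence-free $u\in C_c^\infty$ with

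$$
\sigma_0=-\nu\|\nabla\phi\|^2-(\phi\cdot\nabla u,\phi)>0,\qquad g_0=\omega(R(u),\phi)>0 .
$$

Define $f$ so that $u$ is a steady true flow.

Write $v-u=\alpha\phi+w$ with $w\perp\phi$. Testing the difference of the equations with $\phi$ gives

$$
|\alpha'-\sigma_0\alpha-g_0|\le C(1+|\alpha|+\|w\|)\|w\| .
$$

Subtracting the equation for $\frac12\alpha^2$ from the energy inequality for $v-u$ gives, in integrated form,

$$
\tfrac12\tfrac{d}{dt}\|w\|^2+\chi\|w\|^2\le C(1+\alpha^2)\|w\|+C(1+|\alpha|)\|w\|^2 .
$$

Let $\bar\alpha(t)=\max_{[0,t]}|\alpha|$. Fix $\mu$ small and take $\chi$ large. As long as $\bar\alpha^2\le\mu\chi$, Gronwall's lemma gives $\|w\|\le C(1+\bar\alpha^2)/\chi\le C\mu$. Hence

$$
|\alpha'-\sigma_0\alpha-g_0|\le\tfrac12(g_0+\sigma_0\bar\alpha).
$$

Since $\alpha(0)=0$, a continuity argument shows that $\alpha$ increases, with $\alpha'\ge\frac12(g_0+\sigma_0\alpha)$, until $\alpha^2=\mu\chi$. ∎

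## 7 Conclusion

The condition on $H$ in [1] cannot simply be dropped. With $H$ fixed and too coarse, the error can grow like $\chi^{1/2}$, which is the largest rate the energy estimate allows. For stress-free convection with Fourier data, small true flows and $H\le1/15$, we found the exact Rayleigh number at which this begins. For the steady true flows of Corollary 5.2, we found steady nudged solutions with this growth and computed the constant.

Three questions remain open. We have not shown that the steady solutions of Theorem 5.1 are stable. For the fixed flow (6.1) with exact initial data, we proved divergence but no rate. We also do not know whether the non-rotating model (6.3) can diverge with Fourier or piecewise constant data.

## References

1. A. Çıbık, R. Fang, W. Layton, F. Siddiqua, Data assimilation with model errors, arXiv:2504.16291.
2. A. Azouani, E. Olson, E. S. Titi, Continuous data assimilation using general interpolant observables, *J. Nonlinear Sci.* 24 (2014).
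3. A. Farhat, M. S. Jolly, E. S. Titi, Continuous data assimilation for the 2D Bénard convection through velocity measurements alone, *Physica D* 303 (2015).
4. W. Li, D. Sanz-Alonso, Continuous data assimilation with learned surrogate dynamics, arXiv:2606.00480.
5. A. Diegel, X. Li, L. G. Rebholz, Analysis of continuous data assimilation with large (or even infinite) nudging parameters, arXiv:2408.00396.
6. E. Carlson, A. Farhat, V. R. Martinez, C. Victor, On the infinite-nudging limit of the nudging filter for continuous data assimilation, arXiv:2408.02646.
7. E. Carlson, A study of varying strengths of enforcing correction to data in data assimilation schemes, arXiv:2612.44010.
8. E. S. Titi, C. Victor, On the inadequacy of nudging data assimilation algorithms for non-dissipative systems, arXiv:2411.08273.
9. D. Kelly, A. J. Majda, X. T. Tong, Concrete ensemble Kalman filters with rigorous catastrophic filter divergence, *Proc. Natl. Acad. Sci. USA* 112 (2015).
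10. E. N. Lorenz, Deterministic nonperiodic flow, *J. Atmos. Sci.* 20 (1963).
11. L. M. Pecora, T. L. Carroll, Synchronization in chaotic systems, *Phys. Rev. Lett.* 64 (1990).
12. B. Miquel, S. Lepot, V. Bouillaut, B. Gallet, Convection driven by internal heat sources and sinks: heat transport beyond the mixing-length or "ultimate" scaling regime, *Phys. Rev. Fluids* 4 (2019); arXiv:2010.11507.
13. G. K. Batchelor, On steady laminar flow with closed streamlines at large Reynolds number, *J. Fluid Mech.* 1 (1956).
14. A. Granas, J. Dugundji, *Fixed Point Theory*, Springer, 2003.
15. C. R. Doering, P. Constantin, Variational bounds on energy dissipation in incompressible flows. III. Convection, *Phys. Rev. E* 53 (1996).
16. S. Chandrasekhar, *Hydrodynamic and Hydromagnetic Stability*, Oxford University Press, 1961.
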